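# A coding theorem for sequential Monte Carlo minimization in products of hyperbolic systems with one expanding direction each

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential Monte Carlo minimization (SMCM) algorithm keeps $M$ paths, extends them as observations arrive and never moves an earlier sample. We determine the least long-run cost that any such algorithm can attain when every step must stay within distance $r$ of a chaotic model, $M=r^{-\gamma}$ and $r\to0$. The model is a finite product of mixing, uniformly hyperbolic subsystems, each with one expanding direction, coupled through a continuous additive cost. The observations are any stationary ergodic sequence over a finite alphabet and need not come from the model.

For one subsystem, the answer is a rate-distortion function in which information is measured per unit of Lyapunov exponent. For several, it is the value of a scheduling problem on the time scale $\log(1/r)$, and constant schedules can be strictly suboptimal. The lower bound allows arbitrary selection and propagation rules. It is attained by an algorithm that does not know the law of the observations, although that algorithm is not computationally efficient. When the minimizing trajectory is statistically unique and determined by the observations, we also obtain the exact threshold in $\gamma$ for time-averaged convergence of the whole path to the minimizer.

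*Keywords:* Sequential Monte Carlo; dynamic optimization; hyperbolic dynamics; rate-distortion theory.

## 1. Introduction

Sequential Monte Carlo minimization was introduced as cost-reference particle filtering [2] and analyzed by Míguez [1]. It keeps $M$ paths. At each step it selects some of them and extends each by a sample drawn within a radius $r$ of a model prediction. The main result of [1] is that, for large enough radii and numbers of particles, some particle approaches the endpoint of the minimizing path.

Section 4.1 of [1] asks whether the whole path can be recovered. It also identifies the obstacle: a sample is never modified, although its best value depends on later observations. For a fixed horizon, convergence of the whole path as $M\to\infty$ was proved in [3]. These results do not say what cost a given population can achieve over a long time, or whether a better selection rule would need far fewer particles.

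We answer both questions for a class of chaotic models, in the regime where the path must follow the model closely. If the model expands at rate $\lambda$, a correction of size $r$ takes about $\lambda^{-1}\log(1/r)$ steps to become visible. Each particle is therefore committed to its future over that period, before the corresponding observations are known. The population must hold enough alternative futures to fit whichever observations arrive.

Our results are for continuous additive costs and finite-valued stationary ergodic observations. The model is a product of mixing, uniformly hyperbolic subsystems with one expanding direction each.

- Proposition 1 gives the limit $V(\gamma)$, as $r\to0$, of the least long-run cost over all algorithms with $r^{-\gamma}$ particles.
- Corollary 1 evaluates $V$ for one subsystem, and for any number of subsystems with constant expansion rates.
- Corollary 2 answers the whole-path question of [1], in time average and under a uniqueness hypothesis, with an explicit threshold.
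- Section 5.2 gives a time-invariant problem in which a periodic schedule does strictly better than every constant one.

For a general $C^1$ map we obtain only a lower bound. For a mixing hyperbolic attractor with several coupled expanding directions we obtain two bounds that need not agree.

The closest earlier result on the optimization problem is due to McGoff and Nobel [5]. They express the long-run minimum over all orbits as a minimum over joinings, which corresponds to an unlimited population. For hyperbolic signals, stability of the exact filter is proved in [6], and communication rates for estimating nonlinear systems are studied in [7]. A lower bound on the population of myopic particle methods, for worst-case sampling problems, appears in [8]. We know of no earlier determination of the optimal cost as a function of the population.

Several ideas come from elsewhere. Keeping a bounded list of paths is classical in tree coding [9], and so is the description of rate-distortion functions by stationary processes [10]. Steering a symbolic itinerary with small corrections is due to Hayes, Grebogi and Ott [11]. Our codebooks use successive refinement [12] and rejection sampling, as in [13]. The lower bound uses Barron's likelihood-ratio inequality [14]. The advantage of nonconstant schedules is analogous to the dimension gap that Das and Simmons found for self-affine sponges [15].

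Sections 2 and 3 define the problem. Section 4 states the results, Section 5 gives examples and Section 6 concludes. The proofs are in the appendices.

## 2. Notation

Logarithms are natural, and $L=\log(1/r)$. We write $y_{s:t}=(y_s,\dots,y_t)$, and $S$ denotes the left shift on any space of two-sided sequences. Shannon entropy is denoted by $H$. For $J\subseteq\{1,\dots,N\}$, $x_J$ collects the components of $x$ with indices in $J$. Convergence of probability measures is weak convergence.

## 3. Sequential Monte Carlo minimization

### 3.1. Cost functions

The state space is a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$ of compact metric spaces $(\mathcal X_j,d_j)$, with distance $d=\max_jd_j$. The model is $a=a_1\times\dots\times a_N$, where each $a_j:\mathcal X_j\to\mathcal X_j$ is continuous. A path $x_{0:T}$ has *radius* $r$ if
$$d(x_t,a(x_{t-1}))\le r,\qquad t=1,\dots,T.$$

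The observations $y=(y_t)_{t\in\mathbb Z}$ are stationary and ergodic, with values in a finite set $\mathcal Y$. Their law is $\nu$ and their entropy rate is $h$. No relation between $\nu$ and $a$ is assumed. The cost of a path is
$$C_T=\sum_{t=1}^Tc(x_t,y_t),$$
where $c:\mathcal X\times\mathcal Y\to[0,\infty)$ is continuous, with maximum $\|c\|$. It may couple the subsystems in any way.

### 3.2. Algorithm

An *SMCM algorithm with radius $r$ and $M$ particles* is any procedure of the following form.

1. *Initialization.* Store at most $M$ points of $\mathcal X$.
2. *Recursive step.* On receiving $y_t$:
   - (a) *Selection.* Choose at most $M$ of the stored paths, allowing repetitions, and discard the others.
   - (b) *Propagation.* Append to each chosen path a point within distance $r$ of the image of its endpoint under $a$.

All choices may depend, in any measurable way, on $y_{1:t}$ and on a random seed independent of $y$. The endpoints at time $t$ are the *particles*. We write $\hat x_{0:T|T}$ for a stored path of least cost at time $T$, and $\hat C_T$ for its cost.

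### 3.3. Particle filtering and SMCM

This class contains the algorithms analyzed in [1], for a fixed radius and model and with any selection rule. It also contains bootstrap, guided and auxiliary particle filters whose proposals respect the radius. The same is true of the particle Viterbi algorithm [4].

The class excludes methods that move past samples. For those methods the radius is no obstacle on a hyperbolic attractor, since a path of small fixed radius can afterwards be replaced by an orbit that shadows it. The growth of $M$ as $r\to0$ is thus the price of leaving the past unchanged.

## 4. Asymptotic performance

### 4.1. Cost minimizers

Let $x^o_{0:T|T}$ minimize $C_T$ among all paths of radius $r$. We describe the long-run behavior of paths by joinings. A *joining* is a probability measure $\mu$ on $\mathcal X\times\mathcal Y^{\mathbb Z}$ that is invariant under $a\times S$ and has second marginal $\nu$. It need not be ergodic. Its cost is
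$$c(\mu)=\int c(x,y_0)\,d\mu .$$
By [5], the least average cost among true orbits converges to $\min_\mu c(\mu)$. We ask how close an SMCM algorithm can come to this value.

### 4.2. Assumptions and notations

Fix continuous functions $\lambda_j:\mathcal X_j\to(0,\infty)$, the *expansion rates*. Let $\lambda_*>0$ be a lower bound for all of them.

**Assumption 1.** For every $j$ and $\eta>0$ there is $\delta>0$ such that
$$d_j(a_j(x),a_j(x'))\le e^{\lambda_j(x)+\eta}\,d_j(x,x')\qquad\text{whenever } d_j(x,x')\le\delta .$$

**Assumption 2.** For every $j$ there are a mixing, two-sided, one-step subshift of finite type $\Sigma_j$ and a Hölder map $\pi_j:\Sigma_j\to\mathcal X_j$ with $\pi_j\circ S=a_j\circ\pi_j$. The image of $\pi_j$ has full measure for every $a_j$-invariant probability measure. Moreover, there is a constant $B$ such that, if $w,w'\in\Sigma_j$ agree at all indices up to $n\ge0$, then
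$$d_j(\pi_jw,\pi_jw')\le B\exp\Big\{-\sum_{t=0}^{n-1}\lambda_j(\pi_jS^tw)\Big\}.$$

We write $\Sigma=\prod_j\Sigma_j$ and $\pi=\prod_j\pi_j$.

Both assumptions hold, with $\lambda_j=\log|a_j'|$, for $C^2$ expanding maps of the circle and for the Cantor repellers of Section 5.

They also hold for a mixing hyperbolic attractor of a $C^2$ diffeomorphism with one-dimensional unstable direction, in any ambient dimension. Take for $\mathcal X_j$ a small trapping neighborhood. Use a continuous adapted metric in which the stable and unstable spaces are orthogonal, and put $\lambda_j=\log\|Da_j\|$. Assumption 1 is then the mean value inequality. Assumption 2 follows from Bowen's Markov coding and bounded distortion along unstable manifolds [16, Chapters 3 and 4]. Changing the metric multiplies $r$ by a bounded factor, which does not affect our results.

For a joining $\mu$ and a set $J$ of subsystems, define
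$$\lambda_j(\mu)=\int\lambda_j(x_j)\,d\mu,\qquad I_J(\mu)=h-\lim_{k\to\infty}\frac1kH_\mu(y_{0:k-1}\mid x_J).$$
The limit exists and equals the infimum, by subadditivity. Thus $I_J(\mu)$ is the information rate between the observations and the orbits of the subsystems in $J$, and $I_\emptyset=0$.

A *schedule* is a periodic step function $\tau\mapsto\mu_\tau$ from $\mathbb R$ to the joinings. One unit of $\tau$ represents $L$ time steps. The *cost* of a schedule is the average of $c(\mu_\tau)$ over a period. For $\sigma\le\tau$, put
$$J(\sigma,\tau)=\Big\{j:\int_\sigma^\tau\lambda_j(\mu_u)\,du<1\Big\},\qquad G(\sigma)=\int_\sigma^\infty I_{J(\sigma,\tau)}(\mu_\tau)\,d\tau. \tag{1}$$
The set $J(\sigma,\tau)$ lists the subsystems whose behavior at time $\tau$ is already committed at time $\sigma$. It is empty when $\tau-\sigma\ge1/\lambda_*$. The quantity $G(\sigma)$ measures the information about future observations that these commitments must carry.

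We call $\sup_\sigma G(\sigma)$ the *load* of the schedule, and define
$$V(\gamma)=\inf\{\text{cost of a schedule with load at most }\gamma\}. \tag{2}$$

For the constant schedule $\mu$, label the subsystems so that $\lambda_1(\mu)\ge\dots\ge\lambda_N(\mu)$. Summation by parts shows that its load is
$$D(\mu)=\sum_{j=1}^N\frac{I_{\{j,\dots,N\}}(\mu)-I_{\{j+1,\dots,N\}}(\mu)}{\lambda_j(\mu)}. \tag{3}$$

### 4.3. The optimal cost

Throughout, $\gamma>0$ and the integers $M_r$ satisfy $\log M_r/\log(1/r)\to\gamma$ as $r\to0$.

**Proposition 1.**

(a) *Under Assumption 1, consider any SMCM algorithms with radius $r$ and $M_r$ particles, and any horizons $T_r$ with $T_r/\log(1/r)\to\infty$. Then*
$$\liminf_{r\to0}\ \frac{\mathbb E\,\hat C_{T_r}}{T_r}\ \ge\ V(\gamma).$$
*The bound also holds for any path of radius $r$ that is assembled in hindsight from the particles, one from each time.*

(b) *Under Assumption 2, there are SMCM algorithms with radius $r$ and $M_r$ particles, the same for every law $\nu$, such that*
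$$\limsup_{r\to0}\ \limsup_{T\to\infty}\ \frac{\mathbb E\,\hat C_T}{T}\ \le\ V(\gamma).$$

*Under both assumptions, therefore, the least long-run cost per step tends to $V(\gamma)$ as $r\to0$.*

The proof is in Appendix A. The algorithms in (b) propagate their particles by means of codebooks, rather than by adding isotropic noise. They adapt to an unknown $\nu$ by comparing a finite but very large family of procedures.

The two parts can be used separately, with $N=1$. Part (a) applies to every $C^1$ map of a compact manifold, with any positive continuous $\lambda\ge\log\|Da\|$. Part (b) applies to every mixing hyperbolic attractor of a $C^2$ diffeomorphism. In that case $\lambda$ is the logarithm of the least expansion on the unstable space, in an adapted metric.

**Corollary 1.** *If $N=1$, then*
$$V(\gamma)=\min\{c(\mu):\ I_{\{1\}}(\mu)\le\gamma\,\lambda_1(\mu)\}.$$
*If $N$ is arbitrary and each function $\lambda_j$ is constant, then*
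$$V(\gamma)=\min\{c(\mu):\ D(\mu)\le\gamma\}.$$

**Corollary 2.** *Let Assumptions 1 and 2 hold, and suppose that $c(\mu)$ has a unique minimizer $\mu^o$. Then $V(\gamma)=c(\mu^o)$ if and only if $\gamma\ge D(\mu^o)$.*

*Suppose in addition that $x$ is a function of $y$ under $\mu^o$. Then there are algorithms with radius $r$ and $M_r$ particles such that*
$$\lim_{r\to0}\ \limsup_{T\to\infty}\ \frac1T\sum_{t=1}^T\mathbb E\,d(\hat x_{t|T},x^o_{t|T})=0 \tag{4}$$
*if and only if $\gamma\ge D(\mu^o)$.*

Both corollaries are proved in Appendix B. When $x$ is a function of $y$, the rate $I_J(\mu^o)$ is the Kolmogorov–Sinai entropy of the components in $J$. Then (3) takes the form of the Ledrappier–Young formula for dimension along unstable manifolds [17]. In this sense the critical exponent is the unstable dimension of the law of the minimizer. The proofs do not use this interpretation.

## 5. Examples

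In both examples the observations are independent fair bits.

### 5.1. A one-dimensional system

Let $\mathcal X$ be the middle-third Cantor set, with $a(x)=3x$ on its left half and $a(x)=3x-2$ on its right half. Label the halves 0 and 1. The cost is 0 if the label of $x$ equals $y$, and 1 otherwise.

Let $h_2$ be the binary entropy function. A joining of cost $\alpha$ has information rate at least $\log2-h_2(\alpha)$. Equality holds when the errors are independent and identically distributed, and independent of $y$. By Corollary 1, $V(\gamma)$ is the root $\alpha\in[0,1/2]$ of
$$h_2(\alpha)=\max\{\log2-\gamma\log3,\ 0\}.$$
By Corollary 2, the minimizing path is recovered exactly when $\gamma\ge\log2/\log3$.

Now add a second two-branch subsystem, of slope 9. If the cost asks both labels to match the observation, the threshold remains $\log2/\log3$. If it asks the faster subsystem to match and the slower one to keep the label 0, the threshold is $\log2/\log9$. The total information rate and the Lyapunov exponents are the same in the two cases, so these quantities alone do not determine the population.

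### 5.2. A system that needs a periodic schedule

Take three copies of an affine Cantor repeller with three disjoint branches. The branches labeled 0 and 1 have slope 4 and are called *active*. The third branch has slope 8. The cost is 0 if exactly one subsystem is active and its label equals the observation, and 1 otherwise.

Consider a joining of cost zero, and let $p_j$ be the probability that subsystem $j$ is active. Then $p_1+p_2+p_3=1$ and $\lambda_j(\mu)=(3-p_j)\log2$. An active subsystem reveals the current bit, so
$$I_J(\mu)\ge\log2\sum_{j\in J}p_j . \tag{5}$$
By convexity,
$$D(\mu)\ge\sum_j\frac{p_j}{3-p_j}\ge\frac38 .$$
The joinings form a compact set, and $D$ is lower semicontinuous by Lemma 4 below. Hence, for each $\gamma<3/8$, the constant schedules with load at most $\gamma$ have costs bounded away from zero.

Equality holds in (5) if the active subsystem is drawn independently at each time with probabilities $p_j$, independently of $y$. We use these joinings and vary the probabilities. Measure time by $u=\frac83\tau\log2$ and, for small $b>0$, put
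$$p_j(u)=\tfrac13\big(1+b\cos\theta_j(u)\big),\qquad\theta_j(u)=\omega u+\tfrac{2\pi j}{3}.$$

The commitment of subsystem $j$ at time $u$ lasts for a time $U_j$ given by
$$U_j=1+\tfrac b8A_j,\qquad A_j=\int_u^{u+U_j}\cos\theta_j(v)\,dv .$$
Therefore
$$G=\frac18\sum_j(U_j+bA_j)=\frac38\Big(1+\frac{3b}8\sum_jA_j\Big).$$

Let $F_j=\int_u^{u+1}\cos\theta_j(v)\,dv$. Uniformly in $u$,
$$A_j=F_j+\tfrac b8F_j\cos\theta_j(u+1)+O(b^2).$$
Summing over the three phases gives
$$\sum_jF_j=0,\qquad\sum_jF_j\cos\theta_j(u+1)=\frac{3\sin\omega}{2\omega}.$$
With $\omega=3\pi/2$ we obtain, uniformly in $u$,
$$G=\frac38\Big(1-\frac{3b^2}{64\pi}+O(b^3)\Big)<\frac38 .$$

Approximating the $p_j$ uniformly by step functions preserves the strict inequality. Thus $V(\gamma)=0$ for some $\gamma<3/8$. The model, cost and observations are all time-invariant, but the infimum in (2) cannot be restricted to constant schedules.

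## 6. Conclusions

For products of mixing hyperbolic subsystems with one expanding direction each, continuous additive costs and finite-valued stationary ergodic observations, formula (2) gives the limiting long-run cost attainable with $r^{-\gamma}$ particles. No selection or propagation rule improves on it, and knowledge of the law of the observations is not needed to attain it. Under the hypotheses of Corollary 2, the population needed to recover the whole minimizing path in time average is $r^{-D(\mu^o)+o(1)}$.

We have not determined the exponent when expanding directions with different rates are coupled through the dynamics. Real-valued observations and an efficient algorithm for an unknown law also remain to be treated.

## Appendix A. Proof of Proposition 1

### A.1. Auxiliary results

Let $q(\cdot\mid x_J)$ be a positive probability mass function (pmf) on $\mathcal Y^k$ that depends continuously on $x_J$. We call $q$ a *predictor for $J$*, and put
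$$\psi_q(x,y)=h+\frac1k\log q(y_{0:k-1}\mid x_J).$$

**Lemma 1.** *The joinings form a nonempty compact convex set. The rate $I_J$ is affine in $\mu$, increasing in $J$, and lies in $[0,h]$. There is a countable family $\mathcal Q_J$ of predictors such that*
$$I_J(\mu)=\sup_{q\in\mathcal Q_J}\int\psi_q\,d\mu\qquad\text{for every joining }\mu. \tag{A.1}$$
*In particular, $I_J$ is lower semicontinuous. The function $V$ is continuous on $(0,\infty)$.*

*Proof.* The product of an $a$-invariant measure with $\nu$ is a joining, and all its information rates vanish. Compactness, convexity, monotonicity and the bounds on $I_J$ are immediate. The conditional entropy under a mixture of two laws differs from the mixture of their conditional entropies by at most $\log2$. Hence $I_J$ is affine.

The entropy $H_\mu(y_{0:k-1}\mid x_J)$ is the infimum of $-\int\log q\,d\mu$ over measurable conditional pmfs. Mixing with the uniform pmf, and then approximating in $L^1(\mu)$, shows that predictors suffice. By separability in the uniform norm, one countable family suffices for all $\mu$. Optimizing over $k$ gives (A.1).

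Finally, let $0<\theta<1$. In a schedule, replace each $\mu_\tau$ by $(1-\theta)\mu_\tau+\theta\mu'_\tau$, where $\mu_\tau'$ is the product of the two marginals of $\mu_\tau$. The expansion rates are unchanged and the load is multiplied by $1-\theta$. Thus
$$V(\gamma)\le V((1-\theta)\gamma)\le V(\gamma)+\theta\|c\|,$$
which proves continuity. ∎

For the next lemma, fix $\varepsilon>0$ and an integer $K$, and put $n=\lceil\varepsilon L\rceil$. The *stretch* starting at time $s\ge0$ consists of the windows
$$W_p=\{s_p+1,\dots,s_p+n\},\qquad s_p=s+(p-1)n,\qquad p=1,\dots,K.$$

**Lemma 2.** *Let $\mathcal Q$ be a finite set of predictors and let $\eta>0$. Consider an algorithm with $M_r$ particles. With probability tending to one as $r\to0$, uniformly in $s$ and in the algorithm,*
$$\sum_{i=p}^K\sum_{t\in W_i}\psi_{q_i}\big(a^{t-s_p}(\xi),S^ty\big)\le(\gamma+\eta)L \tag{A.2}$$
*for every $p\le K$, every particle $\xi$ at time $s_p$ and all $q_p,\dots,q_K\in\mathcal Q$.*

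*Proof.* Fix $p$. Let $\ell=(K-p+1)n$ and $Y=y_{s_p+1:s_p+\ell}$, and let $k_i$ be the block length of $q_i$.

Split the sum of $\log q_i$ over $W_i$ according to the residue of $t$ modulo $k_i$. After division by $k_i$, this sum is at most the largest of the $k_i$ partial sums. In that partial sum, discard any block that extends beyond $W_i$. This can only increase it, since $\log q_i\le0$. The remaining blocks are disjoint and cover all but $O(1)$ letters.

Assigning the uniform pmf to the uncovered letters gives a pmf $Q$ on $\mathcal Y^\ell$. The left side of (A.2) is at most
$$\ell h+\log Q(Y)+O(1).$$
As the particle, the predictors and the residues vary, $Q$ ranges over a family of $O(M_r)$ pmfs. This family is determined by the seed and the observations up to time $s_p$.

Let $\nu^-(Y)$ be the conditional probability of $Y$ given $(y_t)_{t\le s_p}$. Each member of the family satisfies $\mathbb E[Q(Y)/\nu^-(Y)]\le1$. By Markov's inequality and a union bound, with probability $1-O(e^{-\eta L/2})$ all members satisfy
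$$\log Q(Y)\le\log\nu^-(Y)+\log M_r+\eta L/2 .$$

Now $\log\nu^-(Y)$ is a sum of $\ell$ consecutive terms $\log\nu(y_t\mid y_{t-1},y_{t-2},\dots)$. These terms are stationary and ergodic, with mean $-h$. Hence $\ell h+\log\nu^-(Y)=o(L)$ in probability, uniformly in $s$. A union bound over $p$ completes the proof. ∎

The last auxiliary result uses Assumption 2. Fix a symbol 0 in each $\Sigma_j$. A *loop* is an admissible word that begins with 0 and can be followed by 0. Loops can be concatenated freely.

By mixing, there is $g$ such that any two symbols can be joined with any prescribed number, at least $g-1$, of symbols between them. Thus admissible words placed in $\{1,\dots,n\}$ can be completed to a loop, provided that at least $g$ free positions separate them from each other and from both ends.

**Lemma 3.** *Let Assumption 2 hold. Fix a joining $\mu$, a number $\eta>0$ and an ordering $j_1,\dots,j_N$ of the subsystems, and put $J_m=\{j_1,\dots,j_m\}$. For all large $n$ there is a rooted tree with all leaves at depth $N$, whose nodes at depth $m\ge1$ are labeled by loops of length $n$ in $\Sigma_{j_m}$, with the following properties.*

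(i) *There are at most $\exp\{n(I_{J_m}(\mu)+\eta)\}$ nodes at depth $m$.*

(ii) *If $w\in\Sigma_j$ carries one of the labels for subsystem $j$ at positions $1,\dots,n$, then*
$$\sum_{t=1}^n\lambda_j(\pi_jS^tw)\ge n(\lambda_j(\mu)-\eta).$$

(iii) *For a leaf $e$, let $C^*(e,y_{1:n})$ be the supremum of $\sum_{t=1}^nc(\pi S^tw,y_t)$ over all $w\in\Sigma$ that carry, at positions $1,\dots,n$, the $N$ labels leading to $e$. Then*
$$\mathbb E\min_eC^*(e,y_{1:n})\le n(c(\mu)+\eta).$$

*Proof.* We obtain the three bounds with errors $O(\theta)n$, for an arbitrarily small $\theta>0$.

*Blocks.* Draw $(x,y)$ from $\mu$ and fix $k$. Let $\beta_j$ be the lexicographically first word $w_{0:k-1}$ among the sequences with $\pi_jw=x_j$. It is a measurable function of $x_j$, because the images of cylinders are compact. Put $v=y_{0:k-1}$, and let $P$ be the joint pmf of $(\beta,v)$.

Among all sequences carrying $\beta$ at positions $0,\dots,k-1$, let $c^*(\beta,v)$ be the supremum of the cost over these positions. Let $\lambda_j^*(\beta_j)$ be the infimum of the corresponding sum of $\lambda_j$. By uniform continuity, both differ from the sums along the orbit of $x$ by $o(k)$.

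Let $\rho_m$ be the mutual information between $\beta_{J_m}$ and $v$, with $\rho_0=0$. It is at most the mutual information between $x_{J_m}$ and $v$. We can therefore fix $k\ge g/\theta$ such that
$$\rho_m\le k(I_{J_m}(\mu)+\theta),\qquad \mathbb E_Pc^*\le k(c(\mu)+\theta),\qquad \mathbb E_P\lambda_j^*\ge k(\lambda_j(\mu)-\theta).$$

*Slots.* Put $k'=k+g$. Place $Z=n/k'-O(1)$ slots of length $k$ in $\{1,\dots,n\}$, with at least $g$ free positions between them and at both ends. Arrange them in $k'$ groups of equal size. In group $i$, the slots start at consecutive terms of the progression $i+k'\mathbb Z$.

For any function $F$ of $y_{0:k-1}$, the average of $F$ over the slots tends to $\mathbb EF$ in $L^2$. Indeed, let $\bar F$ be the conditional expectation of $F$ given the $S^{k'}$-invariant events. By the mean ergodic theorem, the average over group $i$ differs from $\bar F\circ S^i$ by $o(1)$ in $L^2$. The average of $\bar F\circ S^i$ over $i$ is $S$-invariant, and hence equals $\mathbb EF$.

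Define the *ideal law* as follows. Draw $y$ from $\nu$. Given $y$, draw $\beta$ independently in each slot from $P(\cdot\mid v)$, where $v$ is the observation block in that slot. Under this law, the slot average of any real function on the support of $P$ converges in probability to its $P$-mean. This applies to $\lambda_j^*$ and to
$$\iota_m=\log\frac{P(\beta_{j_m}\mid\beta_{J_{m-1}},v)}{P(\beta_{j_m}\mid\beta_{J_{m-1}})},$$
whose mean is $\rho_m-\rho_{m-1}$.

*A random tree.* Put $u_m=\exp\{Z(\rho_m-\rho_{m-1}+\theta)\}$. Give each node at depth $m-1$ exactly $\lceil u_me^{Z\theta}\rceil$ children. Draw their blocks independently in each slot from $P(\cdot\mid\beta_{J_{m-1}})$, using the blocks of their ancestors and independently of $y$. Multiplying the numbers of children gives (i).

Given $y$, descend the tree by rejection sampling. At depth $m$, examine the children in order and stop at the first acceptance. Accept a child with probability $\min\{1,\varrho/u_m\}$, where $\varrho$ is the exponential of the sum of $\iota_m$ over the slots.

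Condition on $y$ and on the blocks already accepted, and let $\delta$ be the ideal conditional probability of $\{\varrho>u_m\}$. Each child is accepted with probability between $(1-\delta)/u_m$ and $1/u_m$. The law of an accepted child dominates the ideal conditional law restricted to $\{\varrho\le u_m\}$. The two laws are therefore within $\delta$ in total variation. The probability that no child is accepted is at most $\exp\{-(1-\delta)e^{Z\theta}\}$.

Under the ideal law, $\mathbb E\delta\to0$. By induction on $m$, the descent succeeds with probability tending to one. Moreover, the joint law of $y$ and the accepted blocks approaches the ideal law in total variation.

*Completion.* Suppose that the slot average of $\lambda_j^*$ at a node is below $\mathbb E_P\lambda_j^*-\theta$. Replace all the blocks of that node by a block that maximizes $\lambda_j^*$. Then complete the blocks of every node to a loop. This gives (ii), since $\lambda_j>0$ and the slots cover all but $O(\theta)n$ positions.

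With probability tending to one, no accepted node has been altered. The expected minimum in (iii), averaged over the tree, is therefore at most
$$Z\,\mathbb E_Pc^*+\|c\|(n-kZ)+o(n)\le n\big(c(\mu)+O(\theta)\big).$$
Some realization of the tree satisfies the same bound. ∎

### A.2. The lower bound

Let $\hat x$ be any path of radius $r$ that passes through a particle at each time up to $T_r$. Let $V_0$ be the lower limit of its expected cost per step. Fix $\varepsilon$ and $K$ as in Lemma 2.

*Step 1: choice of a stretch.* Enumerate the predictors in $\bigcup_J\mathcal Q_J$, and fix a dense sequence of continuous functions on $\mathcal Y^{\mathbb Z}$. Call a stretch *$m$-good* if the following conditions hold.

- Inequality (A.2) holds with $\eta=1/m$ for the first $m$ predictors.
- In each window, the averages along $S^ty$ of the first $m$ functions are within $1/m$ of their $\nu$-means.

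By Lemma 2 and the ergodic theorem, we can let $m=m_r\to\infty$ so slowly that a stretch is $m_r$-good with probability tending to one, uniformly in its starting time.

Divide $\{1,\dots,T_r\}$ into consecutive stretches and a remainder of length $o(T_r)$. Along a sequence $r\to0$, some stretch has expected cost per step at most $V_0+o(1)$. Since $c\ge0$, there is an outcome for which this stretch is good and its actual cost per step is at most $V_0+o(1)$. Fix such an outcome for each $r$.

Pass to a subsequence on which
$$\frac1n\sum_{t\in W_i}\delta_{(\hat x_t,S^ty)}\longrightarrow\mu_i,\qquad i=1,\dots,K.$$
Each $\mu_i$ is invariant because $r\to0$ and $n\to\infty$. Its second marginal is $\nu$ because the stretch is good. Thus the $\mu_i$ are joinings, and $K^{-1}\sum_ic(\mu_i)\le V_0$.

*Step 2: the commitments.* For $p\le i\le K$, put
$$J_{p,i}=\Big\{j:\ \varepsilon\sum_{l=p}^i\lambda_j(\mu_l)<1\Big\}.$$
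Fix $j\in J_{p,i}$, and choose $\eta>0$ such that $\varepsilon\sum_{l=p}^i(\lambda_j(\mu_l)+\eta)<1-\eta$. Let $\Delta_t$ be the distance between the $j$th components of $\hat x_t$ and $a^{t-s_p}(\hat x_{s_p})$. Then $\Delta_{s_p}=0$. While $\Delta_t\le\delta$, Assumption 1 gives
$$\Delta_{t+1}\le e^{\lambda_j(\hat x_t)+\eta}\Delta_t+r .$$
All the multipliers exceed one. For small $r$, induction therefore gives, up to the end of $W_i$,
$$\Delta_t\le Kn\,r\,e^{(1-\eta+o(1))L}\longrightarrow0 .$$

Apply (A.2) with $\xi=\hat x_{s_p}$ and arbitrary fixed $q_i\in\mathcal Q_{J_{p,i}}$. The function $\psi_{q_i}$ is uniformly continuous and involves only the components in $J_{p,i}$. We may therefore replace $a^{t-s_p}(\xi)$ by $\hat x_t$, with a total error $o(L)$. Divide by $L$, let $r\to0$ and take the supremum over the predictors. By (A.1),
$$\varepsilon\sum_{i=p}^KI_{J_{p,i}}(\mu_i)\le\gamma,\qquad p=1,\dots,K. \tag{A.3}$$

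*Step 3: a schedule.* Use $\mu_1,\dots,\mu_K$, each for a time $\varepsilon$. Follow them by a product joining for a time $1/\lambda_*$, and repeat periodically. Put $\sigma_p=(p-1)\varepsilon$, and let $J_{p,p-1}$ be the set of all subsystems.

During step $i\ge p$ we have $J(\sigma_p,\tau)\subseteq J_{p,i-1}$. The sets $J_{p,i-1}$ and $J_{p,i}$ differ for at most $N$ values of $i$. The product joining contributes no information, and no commitment made at $\sigma_p$ extends beyond it. Hence (A.3) gives $G(\sigma_p)\le\gamma+N\varepsilon h$.

For an arbitrary $\sigma$, let $\sigma'\ge\sigma$ be the next point of the form $\sigma_p$ modulo the period. Then $J(\sigma,\tau)\subseteq J(\sigma',\tau)$ for $\tau\ge\sigma'$. The interval $[\sigma,\sigma']$ contributes at most $\varepsilon h$ to $G(\sigma)$. The load is thus at most $\gamma+(N+1)\varepsilon h$, and
$$V\big(\gamma+(N+1)\varepsilon h\big)\le V_0+\frac{\|c\|}{K\varepsilon\lambda_*}.$$
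Let $K\to\infty$ and then $\varepsilon\to0$. The continuity of $V$ gives $V(\gamma)\le V_0$, which proves (a). ∎

### A.3. The upper bound

Fix $\nu$, and fix a schedule with cost $\bar c$ and load at most $\gamma'<\gamma$. We first construct a procedure adapted to them, and then remove this dependence.

*Step 1: the codebooks.* Choose $\varepsilon>0$ such that
$$(1+\varepsilon)\big(\gamma'+(N+1)\varepsilon h\big)<\gamma .$$
Subdivide the schedule periodically into steps of duration at most $\varepsilon$. Step $i$ starts at $\sigma_i$, lasts $\ell_i$ and uses the joining $\mu_i$. For $i\ge p$, put
$$J'_{p,i}=\Big\{j:\ \sum_{p<l<i}\ell_l\,\lambda_j(\mu_l)<1\Big\}.$$
The sets $J'_{p,p}$ and $J'_{p,p+1}$ contain all subsystems.

For $i>p$ we have $J'_{p,i}=J(\sigma_{p+1},\sigma_i)$. Except for at most $N$ values of $i$, this set equals $J(\sigma_{p+1},\tau)$ throughout step $i$. Counting the term $i=p$ separately gives
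$$\sum_{i\ge p}\ell_i\,I_{J'_{p,i}}(\mu_i)\le\gamma'+(N+1)\varepsilon h. \tag{A.4}$$

For fixed $i$, the sets $J'_{p,i}$ increase with $p$. Order the subsystems so that all these sets are initial segments, and choose the orderings periodically in $i$. Let $\mathcal T_i$ be the tree of Lemma 3 for this ordering, the joining $\mu_i$, the length $n_i=\lceil(1+\varepsilon)\ell_iL\rceil$ and a small $\eta>0$.

*Step 2: an episode.* Put $R=\lceil L^2\rceil$. Fix $w^0\in\Sigma$, and let $x^0=\pi w^0$. Let $\mathcal W$ be the finite set of $w\in\Sigma$ such that
$$w_t=w^0_t\quad\text{for }t\le L^{3/2},\qquad w_t=w^0_{t-R}\quad\text{for }t\ge R-L^{3/2}.$$
Between these margins, place consecutive windows of lengths $n_1,n_2,\dots$. Use as many whole periods of the schedule as fit while leaving at least $g$ positions at each end. Fill the leftover positions with fixed connecting words. The windows cover all but $o(R)$ positions.

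We describe a procedure for the times $0,\dots,R$. At the end of each window $i$, it chooses a leaf of $\mathcal T_i$ that minimizes $C^*$ for the observations in that window.

During window $p$, it keeps one particle for every way of choosing, for each window $i\ge p$, a node of $\mathcal T_i$ at depth $|J'_{p,i}|$. Such a choice defines a sequence $w\in\mathcal W$, whose component $j$ carries:

- the labels already chosen, in windows $i<p$;
- the label specified by the node, in each window $i\ge p$ with $j\in J'_{p,i}$;
- a fixed default loop, in every other window.

At time $t$ the particle is $\pi S^tw$. Before the first window, the procedure uses the sequences of window 1. After the last window, it uses the single chosen sequence. At times $0$ and $R$, it uses the point $x^0$.

Within a window, each particle keeps its sequence and follows $a$ exactly. On entering window $p+1$, a particle takes as its parent the particle of window $p$ that has the chosen leaf of $\mathcal T_p$ and the truncations of its own nodes. This parent exists because $J'_{p,i}\subseteq J'_{p+1,i}$.

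*The population.* The steps $i$ with $J'_{p,i}\ne\emptyset$ have total duration at most $1/\lambda_*+2\varepsilon$. By Lemma 3(i) and (A.4), the logarithm of the number of particles is at most
$$(1+\varepsilon)L\Big[\gamma'+(N+1)\varepsilon h+\eta\big(1/\lambda_*+2\varepsilon\big)\Big]+O(1).$$
For small $\eta$, and then small $r$, this is at most $\log M_r$.

*The radius.* Consider the passage from window $p$ to window $p+1$. Fix $j$, and let $i^*$ be the largest index with $j\in J'_{p,i^*}$. The $j$th sequences of parent and child agree up to the end of window $i^*$. If $i^*$ reaches the last window, they agree everywhere.

Otherwise, maximality gives $\sum_{p<l\le i^*}\ell_l\lambda_j(\mu_l)\ge1$. By Lemma 3(ii), the sum of $\lambda_j$ over windows $p+1,\dots,i^*$ is at least
$$(1+\varepsilon)(1-\eta/\lambda_*)L\ge(1+\varepsilon/2)L$$
for small $\eta$. By Assumption 2, the $j$th component of the child is within $O(r^{1+\varepsilon/2})$ of that of the image of its parent. This is less than $r$ for small $r$.

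At the first and last steps of the episode, the Hölder continuity of $\pi$ bounds the correction by $O(e^{-\kappa L^{3/2}})$ for some $\kappa>0$. This too is less than $r$.

*The cost.* During each window, the surviving path comes from a sequence that carries the leaf eventually chosen for that window. Its cost there is at most the corresponding $C^*$. By Lemma 3(iii) and stationarity, the expected cost of the episode is at most
$$R\,(\bar c+\eta+o(1)). \tag{A.5}$$

*Step 3: an unknown law.* Let $\mathcal E_r$ be the set of all deterministic procedures of length $R$, with radius $r$ and $M_r$ particles, that satisfy two conditions. They start at $x^0$ and end with a single path whose endpoint is $x^0$. All their other particles lie in
$$\{\pi S^tw:\ w\in\mathcal W,\ 0\le t\le R\}.$$
The set $\mathcal E_r$ is finite and does not depend on $\nu$. For small $r$ it contains the procedure of Step 2.

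Run consecutive episodes. Before each one, draw a member of $\mathcal E_r$ with the exponentially weighted forecaster, using as losses the costs that the members would have incurred on the previous episodes.

We use the standard guarantee for this forecaster [18, Theorem 2.3]. For a finite set $\mathcal E$ and any sequence of losses in $[0,1]$, its expected total loss over $m$ rounds exceeds that of the best member by $O(\sqrt{m\log|\mathcal E|})$.

The resulting procedure is an SMCM algorithm that does not depend on $\nu$. For fixed $r$, the excess loss and the cost of the last incomplete episode are $o(T)$. Hence (A.5) gives
$$\limsup_{r\to0}\ \limsup_{T\to\infty}\frac{\mathbb E\,\hat C_T}{T}\le\bar c+\eta .$$
Let $\eta\to0$, take the infimum over schedules with load at most $\gamma'$, and let $\gamma'\uparrow\gamma$. The continuity of $V$ proves (b). ∎

## Appendix B. Proofs of the corollaries

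**Lemma 4.** *Suppose that a sequence of schedules satisfies $\mu^{(n)}_\tau\to\mu$ for almost every $\tau\in[0,1/\lambda_*]$. Then $\liminf_nG^{(n)}(0)\ge D(\mu)$. In particular, $D$ is lower semicontinuous.*

*Proof.* For $\tau\le1/\lambda_*$, dominated convergence gives $\int_0^\tau\lambda_j(\mu_u^{(n)})\,du\to\tau\lambda_j(\mu)$. Hence $J^{(n)}(0,\tau)$ eventually contains $\{j:\tau\lambda_j(\mu)<1\}$. The claim follows from Fatou's lemma, since $I_J$ is increasing in $J$ and lower semicontinuous. ∎

*Proof of Corollary 1.* The minima exist by compactness and Lemma 4. Constant schedules show that $V(\gamma)$ is at most the stated value.

Conversely, take a schedule with load at most $\gamma$, and let $\bar\mu$ be its average over a period. Then $c(\bar\mu)$ is the cost of the schedule.

If $N=1$, divide $[0,\infty)$ into consecutive intervals on each of which $\int\lambda_1(\mu_\tau)\,d\tau=1$. On each interval, $\int I_{\{1\}}(\mu_\tau)\,d\tau\le\gamma$. Taking long-run averages and using affinity gives $I_{\{1\}}(\bar\mu)\le\gamma\lambda_1(\bar\mu)$.

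If the rates are constant, $J(\sigma,\tau)$ depends only on $\tau-\sigma$. The average of $G(\sigma)$ over a period is then $D(\bar\mu)$, so $D(\bar\mu)\le\gamma$. ∎

*Proof of Corollary 2.* If $\gamma\ge D(\mu^o)$, the constant schedule $\mu^o$ gives $V(\gamma)=c(\mu^o)$.

Conversely, suppose that $V(\gamma)=c(\mu^o)$. Take schedules with load at most $\gamma$ whose costs tend to $c(\mu^o)$. By averaging over translations, we can shift them so that
$$\int_0^{1/\lambda_*}\big(c(\mu^{(n)}_\tau)-c(\mu^o)\big)\,d\tau\longrightarrow0 .$$
The integrand is nonnegative, so along a subsequence it tends to zero almost everywhere. Compactness and uniqueness of the minimizer then give $\mu^{(n)}_\tau\to\mu^o$ almost everywhere. Lemma 4 yields $\gamma\ge D(\mu^o)$.

Now suppose that $x=\Phi(y)$ under $\mu^o$ and that $\gamma\ge D(\mu^o)$. Use the algorithms of Proposition 1(b). If (4) failed, there would be $r\to0$ and $T_r\to\infty$ along which the mean distance stays bounded away from zero, while
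$$\limsup\ \mathbb E\hat C_{T_r}/T_r\le c(\mu^o).$$
Take a limit point of the expected empirical measures of $(\hat x_{t|T_r},x^o_{t|T_r},S^ty)$. Its two state–observation marginals are joinings of cost at most $c(\mu^o)$, so both equal $\mu^o$. Both states therefore equal $\Phi(y)$ almost surely. The mean distance then tends to zero along a subsequence, which is a contradiction.

Finally, suppose that some algorithms satisfy (4). An orbit drawn from $\mu^o$ is a path of radius $r$, so the expected cost of $x^o_{0:T|T}$ is at most $Tc(\mu^o)$. By (4) and the uniform continuity of $c$,
$$\limsup_{r\to0}\ \limsup_{T\to\infty}\ \mathbb E\hat C_T/T\le c(\mu^o).$$
Proposition 1(a) gives $V(\gamma)=c(\mu^o)$, and hence $\gamma\ge D(\mu^o)$. ∎
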